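\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textsc{\large On R\'enyi entropy convergence of the maxima of\\ stationary log-concave random fields}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.3in}

\noindent{\bf Abstract:}
Let $M_n$ be the maximum of a stationary random field with log-concave finite dimensional distributions, taken over a box in $\Z^d$ or, for a field with continuous paths, over a convex body in $\R^d$. The dimension $d$ is fixed, while the field and the window may change with $n$. We prove that if the linearly normalized $M_n$ converge in distribution to a nondegenerate law, then their R\'enyi entropies of all orders $0<\beta\le\infty$ converge to those of the limit. No mixing condition and no von Mises condition is assumed. For $1\le\beta<\infty$ the error is $O(\eps\log(1/\eps))$, where $\eps$ is the uniform distance between the distribution functions. If the limit is Gumbel or normal, the relative entropy tends to zero. The shape of the window matters: entropy convergence can fail for a stationary Gaussian field on the lattice points of tetrahedra in $\Z^3$.

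\vspace{0.2in}
\noindent{\bf Keywords:} R\'enyi entropy, Maxima, Stationary random fields, Log-concave measures, Rate of convergence.

\vspace{0.1in}
\noindent{\bf MSC 2020 classification:} 60G70, 60G60, 94A17.

\section{Introduction}

Let $M_n$ be the maximum of $n$ random variables, and suppose that there are $a_n>0$ and $b_n\in\R$ such that
\begin{equation}\label{weak}
G_n(x):=\Pr(M_n\le a_nx+b_n)\longrightarrow G(x)
\end{equation}
at the continuity points of a nondegenerate distribution function $G$. For independent and identically distributed (iid) variables, $G$ is of Fr\'echet, Weibull or Gumbel type. This remains true for stationary sequences under a mixing condition (Leadbetter et al., 1983). Under strong dependence other limits appear, among them the normal law (Mittal and Ylvisaker, 1975).

The R\'enyi entropy of order $\beta\in(0,1)\cup(1,\infty)$ of a density $f$ is
\[
H_\beta(f)=\frac1{1-\beta}\log\int f^\beta\,dx .
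\]
The family is completed by the Shannon entropy $H_1(f)=-\int f\log f\,dx$ and by $H_\infty(f)=-\log\|f\|_\infty$. It is nonincreasing in $\beta$. Translations do not change it, and multiplying the variable by $a>0$ adds $\log a$. The relative entropy is $D(f\|g)=\int f\log(f/g)\,dx$.

For sums, the entropic limit theorem is due to Barron (1986); see Bobkov and Marsiglietti (2018) for R\'enyi entropies. For maxima, de Haan and Resnick (1982) proved convergence of densities, and Ravi and Saeb (2014) studied the Shannon entropy. Saeb (2014a) asked whether \eqref{weak} carries the R\'enyi entropy with it, and treated $\beta>1$ for a parent density that is eventually decreasing and lies in $L^\beta$. Rates were considered by Saeb (2014b). Johnson (2020) obtained convergence in relative entropy to the Gumbel law from a von Mises representation. All these results on maxima concern iid variables, and start from the formula $nfF^{n-1}$ for the density of $M_n$.

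In this article we answer the question for dependent variables, where no such formula exists. We assume only that the field is stationary and log-concave and that the window is a box or a convex body. This covers all stationary Gaussian fields on $\Z^d$, with arbitrary covariance, and also moving averages of log-concave noise. We show that \eqref{weak} alone implies convergence of every R\'enyi entropy. For $1\le\beta<\infty$ the entropy converges as fast as the distribution function, up to one logarithm.

The difficulty is to exclude a tall spike of small mass in the density. Weak convergence does not see such a spike, but the entropy does. It is classical that the distribution function of a maximum of a log-concave vector is log-concave; see Bobkov (2008) for the Gaussian case, and Paouris and Valettas (2018) for consequences for the lower tail. This property still allows spikes in the left tail. For Gaussian maxima, density bounds are given by Chernozhukov et al.\ (2015) and Vijaykumar (2026). They involve the expected maximum or the number of variables, and need not match the scale of the fluctuations. Tanguy (2015) proved exponential concentration for stationary Gaussian processes under conditions on the covariance. Giessing (2023) states a density bound in terms of the variance of the maximum for general Gaussian vectors, but Example \ref{tetra} shows that it cannot hold in that generality.

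Our proof touches the field from above by paraboloids. For a stationary field, moving a paraboloid is the same as tilting it. This is familiar from the work of Groeneboom (1989) on Brownian motion with parabolic drift, where the location of the maximum is known to be log-concave (Balabdaoui and Wellner, 2014). Constraints imposed by stationarity alone on the location of a maximum were studied by Samorodnitsky and Shen (2013). The main new step is Lemma \ref{shift}, which uses the Pr\'ekopa--Leindler inequality to move the mass of a spike to the right with almost no loss.

Section 2 states the results and Section 3 proves them. Appendix A contains examples on sharpness, and Appendix B lists the known results that we use.

\section{Main Results}

A random field is called \emph{log-concave} if all its finite dimensional distributions are log-concave measures. Degenerate distributions are allowed.

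\begin{defn}\label{adm}
A nonconstant random variable $M$ is an \emph{admissible maximum in dimension $d$} if it has one of the following forms.
\begin{enumerate}
\item[(I)] $M=\max_{t\in B}X_t$, where $X$ is a stationary log-concave field on $\Z^d$ and $B=\prod_{i=1}^d\{1,\dots,n_i\}$.
\item[(II)] $M=\max_{t\in K}X_t$, where $X$ is a stationary log-concave field on $\R^d$ with continuous paths and $K$ is a compact convex set with nonempty interior.
\end{enumerate}
We write $\M_d$ for the set of laws of such variables, together with all their nondegenerate weak limits.
\end{defn}

The set $\M_d$ is invariant under increasing affine maps. Theorem \ref{bound} shows that its members have densities.

\begin{thm}\label{limit}
Let $M_1,M_2,\dots$ be admissible maxima in a fixed dimension $d$, and suppose that \eqref{weak} holds with $G$ nondegenerate. Let $g_n$ and $g$ be the densities of $G_n$ and $G$. Then
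\begin{enumerate}
\item[(a)] $\lim_{n\to\infty}H_\beta(g_n)=H_\beta(g)\in\R$ for every $0<\beta\le\infty$;
\item[(b)] $g_n\to g$ in $L^p(\R)$ for $1\le p<\infty$, and also for $p=\infty$ if $g$ is continuous on $\R$;
\item[(c)] if $G$ is a Gumbel or a normal law, then $\lim_{n\to\infty}D(g_n\|g)=0$.
\end{enumerate}
\end{thm}

Part (a) follows from an inequality that holds without passing to a limit.

\begin{thm}\label{rate}
Let $F,G\in\M_d$ have densities $f,g$, and suppose that $\sup_x|F(x)-G(x)|\le\eps$, where $0<\eps\le1/8$. Then
\[
|H_\beta(f)-H_\beta(g)|\le C_{d,\beta}\,\omega_\beta(\eps),\qquad
\omega_\beta(\eps)=
\begin{cases}
\eps^\beta\,(\log(1/\eps))^{1-\beta},&0<\beta<1,\\
\eps\log(1/\eps),&1\le\beta<\infty,\\
(\eps\log(1/\eps))^{1/2},&\beta=\infty.
\end{cases}
\]
The power of $\eps$ is optimal for every $\beta$. For $\beta=1$ the logarithm is necessary as well.
\end{thm}

\begin{thm}\label{bound}
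Every law in $\M_d$ has a finite mean $m$, a finite variance $\sigma^2$, and a density $f$ with
\begin{equation}\label{env}
f(x)\le\frac{C_d}{\sigma}\exp\Big(-c_d\frac{|x-m|}{\sigma}\Big),\qquad x\in\R .
\end{equation}
Consequently $|H_\beta(f)-\log\sigma|\le C_{d,\beta}$ for $0<\beta\le\infty$.
\end{thm}

\begin{rem}
Every weak limit theorem for admissible maxima is therefore an entropic and a local limit theorem. This applies to stationary Gaussian sequences under the condition of Berman (1964), to the strongly dependent sequences of Mittal and Ylvisaker (1975), and to the Gumbel limits for continuous homogeneous Gaussian fields on cubes in Piterbarg (1996). It applies to the moving averages of Rootz\'en (1986) when the noise is log-concave. By Theorem \ref{rate}, uniform rates such as those of Rootz\'en (1983) transfer to the entropies.

If a stationary log-concave field $X$ on $\Z^d$ has the same law as $-X$, then $(-1)^jX_t$ is stationary and log-concave on $\Z^{d+1}$. So the theorems also cover $\max_{t\in B}|X_t|$.
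\end{rem}

\begin{rem}
In (I), boxes cannot be replaced by the lattice points of arbitrary convex sets (Example \ref{tetra}). Log-concavity cannot simply be dropped (Example \ref{osc}). It does exclude heavy tails, so Theorem \ref{limit} does not contain the iid Fr\'echet case of Saeb (2014a).
\end{rem}

\section{Proofs}

The letters $c,C$ denote positive constants that depend only on $d$, and on $\beta$ when it is present. ``Small'' means smaller than such a constant. We write $|t|$ and $|t|_\infty$ for the Euclidean and maximum norms.

We first normalize the window. In case (I), rescale the axes so that the index set is the lattice $L=\prod_i n_i^{-1}\Z$ and $B=L\cap[0,1)^d$, and let $K$ be the convex hull of $B$. In case (II), use Theorem \ref{john} to make an affine change of the index after which $K\subset[0,1)^d$ and $K$ contains an axis-parallel cube of side $a=a(d)>0$. In both cases put $K^\delta=K+[-\delta,\delta]^d$.

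\begin{lem}\label{layer}
Let $M$ be admissible, and let $M^\delta$ be the maximum of the field over the index points in $K^\delta$. There is $C_0=C_0(d)$ such that
\[
\Pr(M\le x<M^\delta)\le C_0\delta,\qquad x\in\R,\quad 0<\delta\le1 .
\]
\end{lem}

\begin{proof}
In case (I), fix all sides of a box but one. Let $S(n)$ be the probability that the maximum exceeds $x$ when that side has $n$ points. By stationarity, $S(n+1)-S(n)$ is the probability that a given slice contains an exceedance and the next $n$ slices do not. This is nonincreasing in $n$. Since $S(0)=0$, the ratio $S(n)/n$ is nonincreasing. The box $L\cap K^\delta$ has at most $(1+2\delta)n_i$ points in direction $i$. Hence $\Pr(M^\delta>x)\le(1+2\delta)^d\Pr(M>x)$, which is enough.

In case (II), put the origin at the centre of the cube contained in $K$. Then $K^\delta\subset qK$ with $q=1+2\delta/a$. For a finite set $S=\{s_1,\dots,s_m\}$ we have
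\begin{equation}\label{kneser}
\vol(S-qK)\le q^d\vol(S-K).
\end{equation}
This inequality is known (Kneser, 1951; Fradelizi and Marsiglietti, 2014), and the proof is short. Assign each $z\in\R^d$ to the first $s_i$ that minimizes the gauge of $z-s_i$ with respect to $-K$. By the triangle inequality, the cell of $s_i$ is star-shaped about $s_i$. So contraction by $1/q$ about $s_i$ maps the part of $S-qK$ in that cell into the part of $S-K$ in the same cell. Summing over the cells gives \eqref{kneser}.

By exhausting a countable dense subset, \eqref{kneser} extends to bounded open sets $S$. Take $S=\{t\in(-R,R)^d:X_t>x\}$. By stationarity,
\[
E\vol(S-K)=(2R)^d\Pr(M>x)+O(R^{d-1})\qquad(R\to\infty),
\]
and the same holds for $qK$. Therefore $\Pr(M^\delta>x)\le q^d\Pr(M>x)$.
\end{proof}

Lemmas \ref{touch}--\ref{shift} are proved in the following \emph{lattice setting}. The field is stationary and log-concave on $L=\prod_in_i^{-1}\Z$, and $N=\prod_in_i$. The set $K\subset[0,1)^d$ is compact and convex, $B=K\cap L$, and $M=\max_BX$. We assume that $L\cap[0,1)^d$ is covered by at most $A=A(d)$ translates of $B$ by vectors of $L$. We also assume that $X$ has been normalized so that
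\[
EM=0,\qquad EM^2=1 .
\]
Case (I) is of this kind. So is the restriction of case (II) to $L=2^{-n}\Z^d$ for large $n$.

The variable $X_0$ has a density and exponential tails (Theorem \ref{borell}), and so does $M$. For $j\in\Z^d$ let $M_j^*$ be the maximum over $Q_j=L\cap(j+[0,1)^d)$. Then
\begin{equation}\label{cover}
\Pr(M^*_j>s)\le A\Pr(M>s).
\end{equation}

For $\gamma>0$, $\mu\in\R^d$ and $0<r\le\infty$, define the event that a paraboloid touches the field at the origin:
\[
\T_r(\gamma,\mu)=\{X_t\le X_0+\mu\cdot t+\gamma|t|^2\ \text{for all }t\in L\text{ with }|t|_\infty\le r\}.
\]
Let $U$ be uniform on $\prod_i[0,1/n_i)$ and independent of $X$. Let $\tau$ maximize $X_t-\gamma|t-U|^2$ over $L$. A maximizer exists because $|X_t|=o(|t|)$ almost surely, by the Borel--Cantelli lemma. There are almost surely no ties between any two points, since a tie confines $U$ to a hyperplane determined by $X$. As $|t-U|^2\le d$ on $B$,
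\begin{equation}\label{tau}
X_\tau\ge M-\gamma d+\gamma|\tau-U|^2 .
\end{equation}

\begin{lem}\label{touch}
\begin{enumerate}
\item[(i)] For Borel sets $\Gamma\subset\R^d$ and $I\subset\R$,
\[
\int_\Gamma\Pr(\T_\infty(\gamma,\mu),\,X_0\in I)\,d\mu=\frac{(2\gamma)^d}{N}\Pr(2\gamma(\tau-U)\in\Gamma,\,X_\tau\in I).
\]
\item[(ii)] If $r<\infty$ and $\Gamma$ is an axis-parallel cube of side at most $2\gamma r$, then
$\int_\Gamma\Pr(\T_r(\gamma,\mu))\,d\mu\le(2\gamma)^d/N$.
\item[(iii)] The function $s\mapsto\Pr(X_\tau>s)$ is log-concave.
\end{enumerate}
\end{lem}

\begin{proof}
Call $k\in L$ an $r$-maximizer if it maximizes $X_t-\gamma|t-U|^2$ over $|t-k|_\infty\le r$. This says that the field shifted by $k$ belongs to $\T_r(\gamma,2\gamma(k-U))$. The variable $k-U$ has density $N$ on a cell, and these cells tile $\R^d$ as $k$ runs through $L$. By stationarity, the expected number of $r$-maximizers $k$ with $2\gamma(k-U)\in\Gamma$ and $X_k\in I$ is
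\[
\frac N{(2\gamma)^d}\int_\Gamma\Pr(\T_r(\gamma,\mu),\,X_0\in I)\,d\mu .
\]
Taking $r=\infty$ gives (i). In (ii), any two points that are counted lie within distance $r$ of each other in the maximum norm, so they tie. Hence the count is at most one almost surely.

By \eqref{LC}, the function $(\mu,s)\mapsto\Pr(\T_\infty(\gamma,\mu),X_0\ge s)$ is log-concave. Integrating over $\mu$ and using (i) and Theorem \ref{PL}, we get (iii).
\end{proof}

\begin{lem}\label{tails}
In the lattice setting, the distribution function $F$ of $M$ is log-concave, and $\Pr(|M|>s)\le Ce^{-cs}$ for $s\ge0$.
\end{lem}

\begin{proof}
Log-concavity of $F$ follows from \eqref{LC}. Chebyshev's inequality gives $F(-2)\le1/4$ and $F(2)\ge3/4$. Hence $F(-2-u)\le3^{-u/4}$ for $u\ge0$.

For the upper tail, let $b$ be the least number in $[1,\infty)$ such that $\Pr(M>s)\le2e^{-s/b}$ for all $s\ge0$. We must bound $b$, and may assume $b\ge4d$. Take $\gamma=b/(4d)\ge1$.

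Suppose that $M\ge-4$ and $\tau\in Q_j$, where $i=|j|_\infty$ is large in terms of $d$. Then \eqref{tau} gives
\[
M_j^*\ge-4-\gamma d+\gamma(i-1)^2>\gamma i^2/2 .
\]
By \eqref{cover}, this has probability at most $2Ae^{-i^2/(8d)}$. Choose $R=R(d)$ so large that this argument applies for $|j|_\infty>R$, and that these bounds, summed over $|j|_\infty>R$, total at most $1/16$.

The blocks $Q_j$ with $|j|_\infty\le R$ are covered by $A(2R+1)^d$ translates of $B$. By Chebyshev's inequality, the maximum over them exceeds $R_1=4(A(2R+1)^d)^{1/2}$ with probability at most $1/16$. Also $\Pr(M<-4)\le1/16$. Consequently
\[
\Pr(X_\tau>-5-\gamma d)\ge3/4,\qquad\Pr(X_\tau>R_1)\le1/4 .
\]
Put $\ell=R_1+5+\gamma d$. By Lemma \ref{touch}(iii), $\Pr(X_\tau>R_1+u)\le\frac143^{-u/\ell}$ for $u\ge0$. So for $s\ge\ell$, by \eqref{tau},
\[
\Pr(M>s)\le\Pr(X_\tau>s-\gamma d)\le\tfrac14\,3^{-(s-\ell)/\ell}\le e^{-s/\ell}.
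\]
For $0\le s<\ell$ we have $1\le2e^{-s/(2\ell)}$. The minimality of $b$ now gives $b\le2\ell=2R_1+10+b/2$. Thus $b\le4R_1+20$.
\end{proof}

The tail bound has the following consequence for any variable with mean zero and variance one. There is $\kappa=\kappa(d)\in(0,1)$ such that
\begin{equation}\label{kappa}
\Pr(M\ge2\kappa)\ge\kappa,\qquad\Pr(M\le-2\kappa)\ge\kappa .
\end{equation}
Indeed, $1=(EM^2)^2\le E|M|\,E|M|^3$, so $EM_+=EM_-\ge c$. On the other hand $EM_\pm\le2\kappa+\Pr(\pm M\ge2\kappa)^{1/2}$.

In the next two lemmas $w>0$ is small, and
\[
\gamma_0=w^5,\qquad\gamma_1=w^{-4},\qquad\Gamma=[-w^2,w^2]^d .
\]

\begin{lem}\label{flat}
In the lattice setting there is $y\ge\kappa$ such that the function
\[
u(\mu)=\Pr(\T_\infty(\gamma_0,\mu),\ y\le X_0\le y+w)
\]
satisfies $\int_\Gamma u\,d\mu\ge w^3(2\gamma_0)^d/N$.
\end{lem}

\begin{proof}
Define $\tau$ with $\gamma=\gamma_0$, and let $R=w^{-3}/2$. Then $2\gamma_0(\tau-U)\in\Gamma$ if and only if $|\tau-U|_\infty\le R$. On the event $\{M\ge2\kappa\}$, \eqref{tau} gives $X_\tau\ge\kappa+\gamma_0|\tau-U|^2$.

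If in addition $|\tau-U|_\infty>R$, then $\tau\in Q_j$ for some $j$ with $i=|j|_\infty\ge R-1$. Since $\gamma_0=(2R)^{-5/3}$, it follows that $M_j^*\ge\gamma_0(i-1)^2\ge ci^{1/3}$. By \eqref{cover} and Lemma \ref{tails}, this happens with probability at most
\[
\sum_{i\ge R-1}Ci^{d-1}\exp(-ci^{1/3}).
\]
Similarly, the maximum over the blocks with $|j|_\infty\le R+1$ exceeds $1/w$ with probability at most $CR^de^{-c/w}$. Both bounds tend to zero with $w$. Hence, by \eqref{kappa},
\[
\Pr(|\tau-U|_\infty\le R,\ \kappa\le X_\tau\le1/w)\ge\kappa/2 .
\]
Cover $[\kappa,1/w]$ by at most $2w^{-2}$ intervals $[y,y+w]$ with $y\ge\kappa$. One of them contributes at least $\kappa w^2/4\ge w^3$. Now apply Lemma \ref{touch}(i).
\end{proof}

For a distribution function $F$ write
\[
\Delta_w(x)=\frac{F(x+w)-F(x)}{w},\qquad e(w)=\sqrt w\,\log(1/w).
\]

\begin{lem}\label{shift}
In the lattice setting let $\delta=w^2$, $B^+=L\cap K^\delta$ and $M^+=\max_{B^+}X$. Suppose that
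\begin{equation}\label{hyp}
\Pr(M\le z,\ M^+>z+w^2)\le(C_0+1)w^2\quad\text{for all }z\in\R .
\end{equation}
Then the distribution function of $M$ satisfies, for all $x<0$,
\begin{equation}\label{step}
1+\Delta_w(x)\le(1+Ce(w))\,\big(1+\Delta_{\sqrt w}(x-20dw^2)\big).
\end{equation}
\end{lem}

\begin{proof}
Put $\eta=10dw^2$, $p=\Pr(x\le M\le x+w)$ and $I=[x-\eta,x+w+\eta]$. We show that for $0<h\le\sqrt w$,
\begin{equation}\label{move}
\Pr(x+h-2\eta\le M\le x+h+w+2\eta)\ge(1-Ce(w))\,p-Cw^2 .
\end{equation}

\emph{Step 1: decomposition by the location of the maximum.}
Let $V(t)=\gamma_1\dist(t,K)^2$ and $B'=\{k\in B^+:V(k)\le2w\}$. Note that $B^+\subset[-1,2]^d$. For $k\in B'$ and $\lambda\in\Gamma$, let $u_k(\lambda)$ be the probability that
\begin{equation}\label{uk}
X_k-V(k)\in I,\qquad X_t\le X_k+V(t)-V(k)+\lambda\cdot(t-k)\quad(t\in B^+).
\end{equation}
By \eqref{hyp}, the event $\{M\ge x,\ M^+\le x+w+w^2\}$ has probability at least $p-Cw^2$. On this event, let $k$ maximize $X_t-V(t)-\lambda\cdot t$ over $B^+$. Comparison with a point of $B$ at which $M$ is attained gives $X_k-V(k)\ge x-3dw^2$. Also $X_k\le x+w+w^2$. So $V(k)\le2w$, and \eqref{uk} holds. Therefore
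\begin{equation}\label{s1}
\sum_{k\in B'}\int_\Gamma u_k\,d\lambda\ge\vol(\Gamma)\,(p-Cw^2).
\end{equation}

\emph{Step 2: no location carries too much mass.}
Let $k\in B'$, and let $k_0$ be the point of $K$ nearest to $k$. Then $|k-k_0|\le w^2\sqrt{2w}\le\delta/2$. So $B^+$ contains every $t\in L$ with $|t-k|_\infty\le\delta/2$. Moreover,
\[
V(t)\le\gamma_1|t-k_0|^2=V(k)+2\gamma_1(k-k_0)\cdot(t-k)+\gamma_1|t-k|^2 .
\]
By stationarity, $u_k(\lambda)\le\Pr(\T_{\delta/2}(\gamma_1,\lambda+2\gamma_1(k-k_0)))$. The side of $\Gamma$ is $2w^2\le\gamma_1\delta$, so Lemma \ref{touch}(ii) gives
\begin{equation}\label{s2}
\int_\Gamma u_k\,d\lambda\le(2\gamma_1)^d/N .
\end{equation}

\emph{Step 3: interpolation with a higher level.}
Take $y$ and $u$ from Lemma \ref{flat}, and put $\theta=h/(y-x)$. Then $0<\theta\le\sqrt w/\kappa<1$. By stationarity, $u(\mu)$ is at most the probability that
\begin{equation}\label{uu}
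X_k\in[y,y+w],\qquad X_t\le X_k+\mu\cdot(t-k)+\gamma_0|t-k|^2\quad(t\in B^+).
\end{equation}
Let $v_k(\nu)$ be the probability that
\begin{equation}\label{vk}
\begin{gathered}
X_k-(1-\theta)V(k)\in I+h,\\
X_t\le X_k+(1-\theta)(V(t)-V(k))+\nu\cdot(t-k)+\theta\gamma_0|t-k|^2\quad(t\in B^+).
\end{gathered}
\end{equation}
We have $(1-\theta)I+\theta[y,y+w]\subset I+h$. So \eqref{LC}, applied to the systems \eqref{uk} and \eqref{uu}, yields
\[
v_k((1-\theta)\lambda+\theta\mu)\ge u_k(\lambda)^{1-\theta}u(\mu)^\theta,\qquad\lambda,\mu\in\Gamma .
\]
Since $\Gamma$ is convex, Theorem \ref{PL}, Lemma \ref{flat} and \eqref{s2} give
\begin{equation}\label{s3}
\int_\Gamma v_k\ge\Big(\int_\Gamma u_k\Big)^{1-\theta}\Big(\int_\Gamma u\Big)^\theta
\ge w^{(9d+3)\theta}\int_\Gamma u_k\ge(1-Ce(w))\int_\Gamma u_k .
\end{equation}
The number $N$ of lattice points has cancelled.

\emph{Step 4: summation over the locations.}
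Put $\nu'=\nu-2\theta\gamma_0k$. The second line of \eqref{vk} says that $k$ maximizes
\[
X_t-(1-\theta)V(t)-\theta\gamma_0|t|^2-\nu'\cdot t
\]
over $B^+$. For fixed $\nu'$ this function does not depend on $k$. For almost every $\nu'$ its maximizer is almost surely unique, so the events \eqref{vk} for different $k$ are disjoint up to null sets.

If $\nu\in\Gamma$, then $\nu'\in\Gamma'=[-w^2-4\gamma_0,w^2+4\gamma_0]^d$. For $\nu'\in\Gamma'$, the event \eqref{vk} implies $M^+\ge X_k\ge x+h-\eta$. Because $V=0$ on $B$, it also implies
\[
M\le X_k-(1-\theta)V(k)+d\gamma_0+3d(w^2+4\gamma_0)\le x+h+w+2\eta .
\]
Change variables from $\nu$ to $\nu'$ in each integral, and then use \eqref{hyp} with $z=x+h-2\eta$. This gives
\[
\sum_{k\in B'}\int_\Gamma v_k\,d\nu\le\vol(\Gamma')\big[\Pr(x+h-2\eta\le M\le x+h+w+2\eta)+Cw^2\big].
\]
Since $\vol(\Gamma')/\vol(\Gamma)=(1+4w^3)^d$, this inequality, \eqref{s1} and \eqref{s3} prove \eqref{move}.

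\emph{Step 5: averaging over $h$.}
Integrate \eqref{move} over $0<h\le s$, where $s=\sqrt w-w-4\eta$. All the intervals on its left side lie in $[x-2\eta,x-2\eta+\sqrt w]$. Each point belongs to them for a set of $h$ of length at most $w+4\eta$. Thus
\[
(w+4\eta)\sqrt w\,\Delta_{\sqrt w}(x-2\eta)\ge s\big[(1-Ce(w))\,w\Delta_w(x)-Cw^2\big].
\]
Dividing by $w^{3/2}$ gives \eqref{step}.
\end{proof}

We now leave the lattice setting.

\begin{lem}\label{class}
Every law in $\M_d$ has a finite variance. Its version $F$ with mean zero and variance one has the following properties:
\begin{enumerate}
\item[(P1)] $F$ is log-concave;
\item[(P2)] $F$ gives mass at most $Ce^{-cs}$ to $\{|x|>s\}$, for all $s\ge0$;
\item[(P3)] \eqref{step} holds for all small $w$ and all $x<0$.
\end{enumerate}
If a sequence in $\M_d$ converges weakly to a nondegenerate law, then the means and variances converge.
\end{lem}

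\begin{proof}
Suppose that laws whose standardized versions satisfy (P2) converge weakly to a nondegenerate law. The standardized versions are tight, and by uniform integrability all their limit points have mean zero and variance one. By Theorem \ref{types}, the means and variances converge to those of the limit. So the standardized versions converge as well.

Property (P2) passes to weak limits. So do (P1) and, for each fixed $w$, the inequality \eqref{step}: they pass first at continuity points, and then at all points by right continuity. It therefore suffices to treat admissible maxima.

In case (I), apply Lemmas \ref{layer}, \ref{tails} and \ref{shift}. In case (II), let $M_{(n)}$ be the maximum over $K\cap2^{-n}\Z^d$, and let $\sigma_n$ be its standard deviation. Then $M_{(n)}\uparrow M$. By Lemma \ref{tails} and the first paragraph, $\sigma_n$ has a positive limit. For fixed $w$ and $\delta=w^2$, Lemma \ref{layer} gives
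\[
\Pr(M_{(n)}\le z,\ M^\delta>z+\sigma_nw^2)\le\Pr(M-M_{(n)}>\sigma_nw^2)+C_0w^2 .
\]
The first term on the right tends to zero, and $M^\delta$ dominates the lattice maximum over $K^\delta$. So \eqref{hyp} holds for the standardized lattice field when $n$ is large. Apply Lemma \ref{shift} and let $n\to\infty$.
\end{proof}

On $\{F>0\}$ let $\rho$ be the right derivative of $\log F$. It is nonincreasing by (P1). Put $f=F\rho$ on this set and $f=0$ elsewhere.

\begin{lem}\label{local}
Let $F\in\M_d$ have mean zero and variance one. Then $F$ has density $f$, and for all small $s>0$ and all $x\in\R$,
\begin{equation}\label{point}
f(x)\le\sup_{x-s\le z\le x}\Delta_s(z)+Cs\log(1/s).
\end{equation}
\end{lem}

\begin{proof}
Let $x<0$ and $w_k=s^{2^k}$. Apply \eqref{step} successively with $w=w_k,w_{k-1},\dots,w_1$. The base points remain negative. They move to the left by at most $20d\sum_{i\ge1}w_i^2\le s$ in total. Also $\sum_{i\ge1}e(w_i)\le Cs\log(1/s)$. Hence, for all $k\ge1$,
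\begin{equation}\label{iter}
1+\Delta_{w_k}(x)\le(1+Cs\log(1/s))\Big(1+\sup_{x-s\le z\le x}\Delta_s(z)\Big).
\end{equation}
Fixing $s$ and using $\Delta_s\le1/s$, we see that $\Delta_{w_k}(x)\le C$ for all $k$ and all $x<0$. So $F$ is Lipschitz on $(-\infty,0)$ with constant $C$.

By \eqref{kappa} and (P1), $\rho\le\kappa^{-1}\log(1/\kappa)$ on $[-\kappa,\infty)$. Thus $F$ is Lipschitz on $\R$, its density is $f$, and $f\le C$. For $x<0$ with $F(x)>0$, let $k\to\infty$ in \eqref{iter}. Since $\Delta_s\le C$, we get \eqref{point}. The case $F(x)=0$ is trivial.

Finally let $x\ge0$, $s\le\kappa$ and $z\in[x-s,x]$. Then
\[
f(x)\le F(x)\rho(z)=f(z)F(x)/F(z)\le e^{Cs}f(z).
\]
Averaging over $z$ gives \eqref{point}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bound}}]
We may take $m=0$ and $\sigma=1$. By (P2), the supremum in \eqref{point} is at most $Ce^{-c|x|}/s$. Choose $s=s_0e^{-c|x|/2}$, with $s_0$ small. This gives \eqref{env}.

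It follows that $H_\infty(f)\ge-C$, and that $H_\beta(f)\le C$ for $\beta<1$. Monotonicity in $\beta$ gives the remaining bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{rate}}]
The statement is invariant under a common increasing affine map. So let $F$ have mean zero and variance one, and let $G$ have mean $m$ and variance $\sigma^2$.

By Chebyshev's inequality and $\eps\le1/8$, the law $G$ gives mass at least $1/2$ to $[-2,2]$, and $F$ gives mass at least $1/2$ to $[m-2\sigma,m+2\sigma]$. By \eqref{env} we get $c\le\sigma\le C$. The two intervals intersect, since their $G$-masses add up to more than one. Hence $|m|\le C$. Both densities are therefore bounded by $Ce^{-c|x|}$, and both entropies are bounded. We may assume that $\eps$ is small. Put $\ell=\log(1/\eps)$.

\emph{The case $\beta=\infty$.} By \eqref{point},
\[
\|f\|_\infty\le\|g\|_\infty+2\eps/s+Cs\log(1/s).
\]
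The same holds with $f$ and $g$ exchanged, because $c\le\sigma\le C$. Take $s=(\eps/\ell)^{1/2}$ and recall that both norms lie in $[c,C]$.

\emph{The case $\beta<\infty$.} Let $\psi(u)=u^\beta/(\beta-1)$ if $\beta\ne1$, and $\psi(u)=u\log u$ if $\beta=1$. Then $\psi$ is convex, and $u\psi''(u)=\beta u^{\beta-1}$. The integrals $\int f^\beta$ and $\int g^\beta$ lie in $[c,C]$. So it suffices to prove
\begin{equation}\label{goal}
\int\psi(f)-\int\psi(g)\le C\omega_\beta(\eps).
\end{equation}
The reverse inequality follows in the same way, as we use only the exponential bounds and the log-concavity of the distribution functions.

Let $J=\{x:\eps\le F(x)\le1-\eps\}$. Choose $R=C\ell$ so large that $J\subset[-R,R]$, that $F(R)\ge1-\eps/2$, and that $\int_{|x|>R}(|\psi(f)|+|\psi(g)|)\le\eps$.

On $S=[-R,R]\setminus J$, each density has mass at most $4\eps$. If $\beta>1$, then $\int_Sf^\beta\le C\eps$. If $\beta<1$, H\"older's inequality gives $\int_Sf^\beta\le(4\eps)^\beta(2R)^{1-\beta}$. If $\beta=1$, use $|f\log f|\le2\ell f+C\eps$, which follows by separating $f\ge\eps^2$ from $f<\eps^2$. The same estimates hold for $g$. In all cases,
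\begin{equation}\label{out}
\int_{\R\setminus J}(|\psi(f)|+|\psi(g)|)\le C\omega_\beta(\eps).
\end{equation}

For $x\in J$, concavity of $\log F$ gives $\rho(x)\ge(F(R)-F(x))/(2R)$. Hence
\begin{equation}\label{low}
f(x)\ge cF(x)(1-F(x))/\ell,\qquad x\in J .
\end{equation}
Let $\varphi=\psi'(f)$. By \eqref{low} and $f\le C$, we have $\sup_J|\varphi|\le C\omega_\beta(\eps)/\eps$.

Next we bound the total variation of $\varphi$. Let $x<y$ in $J$ satisfy $F(y)\le2F(x)$. Since $\rho$ is nonincreasing,
\[
\varphi(y)-\varphi(x)\le\psi'(\rho(x)F(y))-\psi'(\rho(x)F(x))=\beta\int_{F(x)}^{F(y)}(\rho(x)u)^{\beta-1}\frac{du}u .
\]
In this integral $\rho(x)u\le2f(x)\le C$. Writing $u=F(z)$ with $z\in[x,y]$, we also have $\rho(x)u\ge f(z)\ge cu(1-u)/\ell$. So the positive variation of $\varphi$ on $J$ is at most
\[
C\int_\eps^{1-\eps}\frac{du}u\quad\text{if }\beta\ge1,\qquad
C\ell^{1-\beta}\int_\eps^{1-\eps}u^{\beta-2}(1-u)^{\beta-1}du\quad\text{if }\beta<1 .
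\]
Both are at most $C\omega_\beta(\eps)/\eps$. With the bound on $\sup_J|\varphi|$, the total variation $\mathrm{TV}_J(\varphi)$ is also at most $C\omega_\beta(\eps)/\eps$.

By convexity of $\psi$ and integration by parts,
\[
\int_J(\psi(f)-\psi(g))\le\int_J\varphi\,d(F-G)\le\eps\Big(2\sup_J|\varphi|+\mathrm{TV}_J(\varphi)\Big)\le C\omega_\beta(\eps).
\]
Together with \eqref{out}, this proves \eqref{goal}. Optimality is shown in Example \ref{sharp}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{limit}-(a)}]
The laws $G_n$ and $G$ belong to $\M_d$. By Theorem \ref{bound}, $G$ is continuous and its entropies are finite. Hence $\sup_x|G_n(x)-G(x)|\to0$, and Theorem \ref{rate} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{limit}-(b)}]
By Lemma \ref{class} the means and variances converge. So by \eqref{env} the $g_n$ have a common exponentially decaying bound.

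On the open interval $\{G>0\}$, the concave functions $\log G_n$ converge to $\log G$. Their derivatives converge almost everywhere there (Theorem \ref{concave}), and so $g_n\to g$ almost everywhere on $\{G>0\}$. Therefore $\|g_n-g\|_1=2\int(g-g_n)_+\to0$. The common bound gives convergence in $L^p$ for $p<\infty$.

Now let $g$ be continuous, and let $x_n\to x\in\R$. Apply \eqref{point} to the standardized $G_n$, and let first $n\to\infty$ and then $s\to0$. This gives $\limsup g_n(x_n)\le g(x)$. If $G(x)=0$, then $g(x)=0$, and so $g_n(x_n)\to g(x)$. If $G(x)>0$, concavity gives
\[
g_n(x_n)\ge G_n(x_n)\,\frac{\log G_n(x_n+s)-\log G_n(x_n)}s ,
\]
and the same two limits yield $\liminf g_n(x_n)\ge g(x)$. Thus $g_n\to g$ locally uniformly. The common bound makes the convergence uniform on $\R$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{limit}-(c)}]
We have $D(g_n\|g)=-H_1(g_n)-\int g_n\log g$. By (a), it suffices to show that $\int g_n\log g\to\int g\log g$. For a normal law this is the convergence of the first two moments.

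For a Gumbel law we may take $G(x)=\exp(-e^{-x})$, so that $-\log g(x)=x+e^{-x}$. Here
\[
\log G_n(-1)-\log G_n(-2)\to e^2-e>4 .
\]
By concavity, $G_n(x)\le e^{4(x+2)}$ for all $x\le-2$ and all large $n$. So $e^{-x}$ is uniformly integrable under these $G_n$. As the means converge, the proof is complete.
\end{proof}

\appendix
\section{}

\begin{exm}[Optimality in Theorem \ref{rate}]\label{sharp}
Every log-concave density belongs to $\M_d$, as one sees from a constant field $X_t=\xi$. Let $f(x)=e^{-x}$ for $x>0$, and let $g$ be this density conditioned on $x<\log(1/\eps)$. The uniform distance between the distribution functions is $\eps$. Direct computation gives
\begin{align*}
H_\beta(g)-H_\beta(f)&=\frac{\log(1-\eps^\beta)-\beta\log(1-\eps)}{1-\beta}\qquad(\beta\ne1,\infty),\\
H_1(g)-H_1(f)&=\log(1-\eps)-\frac{\eps\log(1/\eps)}{1-\eps}.
\end{align*}
These have exact orders $\eps^{\min(\beta,1)}$ and $\eps\log(1/\eps)$.

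For $\beta=\infty$, take $g$ proportional to $\min(e^{-x},e^{-h})$ on $x>0$. As $h\to0$ the uniform distance is $O(h^2)$, while $H_\infty(g)-H_\infty(f)=\log(1+h)$.
\end{exm}

\begin{exm}[Lattice tetrahedra]\label{tetra}
Let $\xi_{i,k}$ and $\zeta_{i,j,k}$ be independent standard normal variables. The field $X_{i,j,k}=(\xi_{i,k}+\zeta_{i,j,k})/\sqrt2$ is stationary and Gaussian on $\Z^3$. The set
\[
B=\{(i,0,0):1\le i\le n\}\cup\{(0,j,1):1\le j\le n'\}
\]
consists of all the lattice points in its convex hull, which is a tetrahedron. Let $M=\max_BX$.

Fix an integer $r\ge1$, and choose $n'=n'(n)$ with $\sqrt{\log n'}=\sqrt{2\log n}+r+o(1)$. The maximum of $n$ independent standard normal variables is $\sqrt{2\log n}+o(1)$ in probability. Hence, as $n\to\infty$,
\[
Z:=M-\sqrt{2\log n}-r\longrightarrow\max(-r,\ \xi_{0,1}/\sqrt2)\quad\text{in probability}.
\]
The limit is nondegenerate and has an atom of some mass $p_r>0$ at $-r$. In particular, the variance of the maximum of a Gaussian vector does not bound its density, even with unit variances and correlations in $[0,1/2]$.

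Now choose $n=n_r$ so large that $Z$ falls with probability at least $p_r/2$ in an interval $J_r$ of length $e^{-r/p_r}$, and differs from the limit above by more than $1/r$ with probability at most $1/r$. As $r\to\infty$, these variables converge in distribution to $N(0,1/2)$. Their variances are at most one, by the Gaussian Poincar\'e inequality.

Split the Shannon entropy according to whether $Z\in J_r$. Use the uniform bound for the conditional entropy on $J_r$, and the Gaussian bound in terms of the variance outside $J_r$. This shows that the Shannon entropy of $Z$ is at most $C-r/2$. So the entropies of all orders $\beta\ge1$ tend to $-\infty$, although the limit is normal.
\end{exm}

\begin{exm}[Without log-concavity]\label{osc}
Take iid variables with density $ke^{-x}(1+\sin x^2)$ for $x>0$, where $k$ is the normalizing constant. The tail is asymptotic to $ke^{-x}$. So \eqref{weak} holds with $a_n=1$, $b_n=\log(kn)$ and the Gumbel limit. Locally uniformly,
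\[
g_n(x)=g(x)\big(1+\sin(x+b_n)^2\big)+o(1).
\]
Hence $\liminf\int g_n^2\ge\frac32\int g^2$, and $H_2(g_n)$ does not converge to $H_2(g)$.
\end{exm}

\section{}

\begin{defn}
A probability measure $P$ on $\R^m$ is log-concave if
\[
P((1-\theta)S_0+\theta S_1)\ge P(S_0)^{1-\theta}P(S_1)^\theta
\]
for all nonempty compact sets $S_0,S_1$ and all $0<\theta<1$.
\end{defn}

Let $X$ be a log-concave field, and let $l_1,l_2,\dots$ be linear forms, each in finitely many of the $X_t$. The definition and a decreasing limit give, for real sequences $(\alpha_i)$ and $(\alpha_i')$,
\begin{equation}\label{LC}
\Pr(l_i\le(1-\theta)\alpha_i+\theta\alpha_i'\ \forall i)\ge\Pr(l_i\le\alpha_i\ \forall i)^{1-\theta}\,\Pr(l_i\le\alpha'_i\ \forall i)^{\theta}.
\end{equation}

\begin{thm}[Borell, 1974]\label{borell}
Gaussian measures are log-concave. Log-concavity of probability measures is preserved by affine maps, products and weak limits. A log-concave law on $\R$ is either a point mass or has a log-concave density, and in the latter case it has exponentially decaying tails.
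\end{thm}

\begin{thm}[Pr\'ekopa--Leindler; see Pr\'ekopa, 1973]\label{PL}
Let $0<\theta<1$. If nonnegative measurable functions on $\R^d$ satisfy $v((1-\theta)x+\theta y)\ge u_0(x)^{1-\theta}u_1(y)^\theta$ for all $x,y$, then
\[
\int v\ge\Big(\int u_0\Big)^{1-\theta}\Big(\int u_1\Big)^\theta .
\]
In particular, integrating a log-concave function over some of its variables gives a log-concave function.
\end{thm}

\begin{thm}[John, 1948]\label{john}
Every convex body in $\R^d$ has an affine image that contains a Euclidean ball and is contained in the concentric ball with $d$ times the radius.
\end{thm}

\begin{thm}[Convergence of types; see Leadbetter et al., 1983]\label{types}
Suppose that $Z_n\to Z$ and $\sigma_nZ_n+m_n\to Y$ in distribution, where $\sigma_n>0$ and $Z,Y$ are nondegenerate. Then $\sigma_n\to\sigma\in(0,\infty)$, $m_n\to m\in\R$, and $Y$ has the law of $\sigma Z+m$.
\end{thm}

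\begin{thm}[See Rockafellar, 1970]\label{concave}
If finite concave functions converge pointwise to a finite function on an open interval, then their right derivatives converge at every point where the limit is differentiable.
\end{thm}

\begin{thebibliography}{99}

\bibitem{BW} Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. \emph{Bernoulli} 20, 231--244.

\bibitem{Ba} Barron, A. R. (1986). Entropy and the central limit theorem. \emph{Ann. Probab.} 14, 336--342.

\bibitem{Be} Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem{Bo} Bobkov, S. G. (2008). A note on the distributions of the maximum of linear Bernoulli processes. \emph{Electron. Commun. Probab.} 13, 266--271.

\bibitem{BM} Bobkov, S. G. and Marsiglietti, A. (2018). Asymptotic behavior of R\'enyi entropy in the central limit theorem. arXiv:1802.10212.

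\bibitem{Bor} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.

\bibitem{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

\bibitem{HR} de Haan, L. and Resnick, S. I. (1982). Local limit theorems for sample extremes. \emph{Ann. Probab.} 10, 396--413.

\bibitem{FM} Fradelizi, M. and Marsiglietti, A. (2014). On the analogue of the concavity of entropy power in the Brunn--Minkowski theory. \emph{Adv. in Appl. Math.} 57, 1--20.

\bibitem{Gi} Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119, version of October 2023.

\bibitem{Gr} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81, 79--109.

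\bibitem{Jn} John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience, New York.

\bibitem{Jo} Johnson, O. (2020). Information-theoretic convergence of extreme values to the Gumbel distribution. arXiv:2007.03569.

\bibitem{Kn} Kneser, M. (1951). \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5, 241--251.

\bibitem{LLR} Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, New York.

\bibitem{MY} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

\bibitem{PV} Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

\bibitem{Pi} Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society, Providence.

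\bibitem{Pr} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{RS} Ravi, S. and Saeb, A. (2014). On convergence of entropy of distribution functions in the max domain of attraction of max stable laws. arXiv:1402.0277.

\bibitem{Rk} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{R83} Rootz\'en, H. (1983). The rate of convergence of extremes of stationary normal sequences. \emph{Adv. in Appl. Probab.} 15, 54--80.

\bibitem{R86} Rootz\'en, H. (1986). Extreme value theory for moving average processes. \emph{Ann. Probab.} 14, 612--652.

\bibitem{Sa} Saeb, A. (2014a). On R\'enyi entropy convergence of the max domain of attraction. arXiv:1402.0947.

\bibitem{Sb} Saeb, A. (2014b). Rates of convergence for R\'enyi entropy in extreme value theory. arXiv:1402.4316.

\bibitem{SS} Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.

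\bibitem{Ta} Tanguy, K. (2015). Some superconcentration inequalities for extrema of stationary Gaussian processes. \emph{Statist. Probab. Lett.} 106, 239--246.

\bibitem{Vi} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.

\end{thebibliography}

\end{document}
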